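# Finite convergence and symmetry breaking in the moment-SOS hierarchy on Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment-sums of squares hierarchy for minimizing a polynomial on the unit ball of a periodic Sobolev space has two parameters, an algebraic degree and a harmonic degree. We ask whether the first must grow with the second. For an open dense set of objectives it need not: a single algebraic degree solves all sufficiently fine Fourier truncations exactly. For translation invariant objectives the answer is different. Generically, in the sense of Baire, each truncation is solved at a finite algebraic degree, but this degree stays bounded if and only if the minimum is attained at a constant function.

## 1. Introduction

On a finite-dimensional *polynomial optimization problem* (POP), the *moment-SOS hierarchy* [1] usually converges in finitely many steps. Marshall [2] and Nie [3] proved this under second order conditions that hold generically, and Burgdorf, Scheiderer and Schweighofer [4] allowed manifolds of minimizers. Kriel and Schweighofer [5] obtained uniform bounds on the exact relaxation order, and Huang [6] recently obtained explicit ones. Optimal worst-case convergence rates are announced in [7]. All these bounds depend on the number of variables.

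In function spaces the number of variables is itself a relaxation parameter. Henrion and Rudi [8] minimize a polynomial on a Sobolev ball using relaxations of *algebraic degree* $r$ in the Fourier coefficients of *harmonic degree* at most $\rho$. Their convergence theorem lets both parameters tend to infinity. The finite element method of Fantuzzi and Fuentes [9] involves a similar double limit.

This paper asks whether the limit in $r$ is needed. Let $r_p(\rho)$ be the least algebraic degree at which the truncation of an objective $p$ is solved exactly. The corresponding semidefinite programs have size polynomial in $\rho$ precisely when $r_p(\rho)$ stays bounded. We prove the following.

- If $p$ has finitely many minimizers, with quadratic growth, then $r_p(\rho)$ stays bounded as $\rho\to\infty$, uniformly in a neighborhood of $p$ (Theorem 1). This covers an open dense set of objectives (Theorem 2), and so extends the theorems of Marshall and Nie to Sobolev balls.
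- For a generic *translation invariant* objective with no constant minimizer, $r_p(\rho)$ is finite but tends to infinity, and it exceeds $10^{-3}\log\rho$ infinitely often (Theorem 3). This happens already for cubics.

We have not tried to optimize constants. The second result concerns a space of objectives that includes nonlocal terms, so it does not settle the question for a given local energy with constant coefficients.

Section 2 sets up the problem, and Section 3 gives two elementary certificates. Section 4 proves that the exact order is generically bounded. Section 5 treats invariant objectives. Sections 6 and 7 discuss the recovery of minimizers and open questions.

## 2. Sobolev POPs and their exact order

Fix integers $n,m\ge1$. Let $H$ be the space of real functions $f$ on the torus $T^n$ whose Fourier coefficients $c_a=\overline{c_{-a}}$ satisfy
$$\|f\|^2:=\sum_{a\in\mathbb Z^n}w_a|c_a|^2<\infty,\qquad w_a:=(1+\langle a,a\rangle)^m .$$
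Let $g:=1-\|f\|^2$ and $B:=\{g\ge0\}$. Write $|a|:=\max_i|a_i|$. Let $H_\rho$ be the subspace with frequencies $|a|\le\rho$, and $\Pi_\rho$ the orthogonal projection onto it.

The truncated quadratic module $Q_{r,\rho}$ consists of the polynomials $\sigma_0+\sigma_1g$ on $H_\rho$, where $\sigma_0,\sigma_1$ are sums of squares (SOS) of degrees at most $2r$ and $2r-2$. Since there is only one generator,
$$Q_{r,\rho}\,Q_{r',\rho}\subset Q_{r+r',\rho}.\tag{1}$$

Put $\hat f:=(1,f)\in\mathbb R\oplus H$. A *Gram operator of order $l$* of a polynomial $F$ is a bounded self-adjoint operator $G$ on the Hilbert space $(\mathbb R\oplus H)^{\otimes l}$ such that $F(f)=\langle\hat f^{\otimes l},G\hat f^{\otimes l}\rangle$. Tensor products of Gram operators represent products of polynomials. In particular, the order can be raised without changing the norm.

Fix a degree $d\ge3$ and a number $\tau\ge0$, and let $k:=\lceil d/2\rceil$. Let $\mathcal K$ be the space of polynomials of degree at most $d$ having a *compact* Gram operator $G$ of order $k$. It is a Banach space for the quotient norm $\inf\|G\|$. Our objectives form the complete metric space
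$$\mathcal P:=\{p=\tau\|f\|^2+q:\ q\in\mathcal K\}.$$

**Proposition 1.** *The following polynomials belong to $\mathcal K$ when $j\le d$:*

*(a) $\int D^{\alpha_1}f\cdots D^{\alpha_j}f\,d\sigma$, for a finite signed measure $\sigma$ and derivatives of order less than $m-n/2$;*

*(b) $\int b f^j\,dx$ with $b\in L^\infty$, provided that $k(n-2m)<n$.*

*Proof.* (a) The functional $f\mapsto D^{\alpha_i}f(x)$ is bounded on $H$ and depends continuously on $x$. The polynomial is therefore represented by a Bochner integral of finite rank operators.

(b) For $1\le i\le k$, let $\mu_i:H^{\otimes i}\to L^2$ be pointwise multiplication. Then $\mu_i\mu_i^*$ is the Fourier multiplier whose symbol is the $i$-fold convolution of $(1/w_a)_a$. For $i\geq2$, the hypothesis gives $(1/w_a)_a\in\ell_{i/(i-1)}$. By Young's inequality the symbol is bounded and vanishes at infinity, which is also clear for $i=1$. So $\mu_i$ is compact, as is the inclusion $\mu_0$ of the constants. Finally, $\int bf^{i+i'}dx=\langle\mu_if^{\otimes i},b\,\mu_{i'}f^{\otimes i'}\rangle_{L^2}$. ∎

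Thus for $\tau=0$, the space $\mathcal P$ contains the harmonic Sobolev POPs of [8], and also the algebraic ones under the smoothness assumed there.

For $p=\tau\|f\|^2+q$, put $p_{[\rho]}:=\tau\|f\|^2+q\circ\Pi_\rho$. Compactness of the Gram operator gives $p_{[\rho]}\to p$ in $\mathcal P$. Convergence in $\mathcal P$ implies uniform convergence on $B$ of values, gradients and Hessians. Hence $q$ is weakly continuous on $B$, and $p$ attains its minimum on every nonempty weakly closed subset of $B$. Define
$$p^*:=\min_Bp,\qquad p^*_\rho:=\min_{B\cap H_\rho}p,\qquad p^{\rm out}_{r,\rho}:=\inf\{\ell(p):\ \ell(1)=1,\ \ell\ge0\text{ on }Q_{r,\rho}\}.$$
Here $r\ge k$, and $\ell$ ranges over linear functionals on the polynomials of degree at most $2r$ on $H_\rho$.

We have $p^{\rm out}_{r,\rho}\le p^*_\rho$, and $p^*_\rho$ decreases to $p^*$. The value $p^{\rm out}_{r,\rho}$ is nondecreasing in $r$. It is nonincreasing in $\rho$, since $\ell$ can be composed with restriction to $H_\rho$. The *exact order* is
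$$r_p(\rho):=\inf\{r\ge k:\ p^{\rm out}_{r,\rho}=p^*_\rho\}\in\mathbb N\cup\{\infty\}.$$

## 3. Dimension-free certificates

**Proposition 2.** *Let $F$ be a polynomial on $H_\rho$ with a Gram operator of order $l$ and norm at most $\Gamma$.*

*(a) We have $2^l\Gamma\pm F\in Q_{l,\rho}$.*

*(b) Let $l\ge2$, $\alpha>0$ and $y\in B\cap H_\rho$, and put $t:=\|f-y\|^2$. If $\nabla F(y)=0$ and $\nabla^2F(y)\ge4\alpha I$, then*
$$F-F(y)-\alpha t+Ct^2\in Q_{l,\rho},$$
*where $C$ depends only on $l,\Gamma,\alpha$.*

*Proof.* (a) The polynomials $\Gamma\|\hat f\|^{2l}\pm F$ are SOS, and $2^l-\|\hat f\|^{2l}=g\sum_{i<l}2^{l-1-i}\|\hat f\|^{2i}$.

(b) Substitute $f=y+u$ in the Gram representation and expand both tensor powers. The quadratic part in $u$ is $2\alpha t$ plus an SOS.

There are at most $4^l$ terms of higher degree. Each has the form $\beta(u^{\otimes i},u^{\otimes j})$, with $1\le i\le l$, $2\le j\le l$, and $\beta$ bilinear of norm at most $2^l\Gamma$. When all the factors $u$ lie on one side of the Gram operator, we use here that a linear form on $H^{\otimes(j+1)}$ defines a bilinear form of no larger norm on $H\times H^{\otimes j}$. For every $\varepsilon>0$,
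$$\varepsilon t^i+\beta(u^{\otimes i},u^{\otimes j})+4^{l-1}\Gamma^2\varepsilon^{-1}t^j$$
is a nonnegative quadratic form in $(u^{\otimes i},u^{\otimes j})$, hence an SOS. Moreover,
$$4-t=2g+2g(y)+\|f+y\|^2\in Q_{1,\rho}.\tag{2}$$
By (1), both $4^{i-1}t-t^i$ and $4^{j-2}t^2-t^j$ lie in $Q_{l,\rho}$. Take $\varepsilon=16^{-l}\alpha$ and sum over the terms. ∎

## 4. Bounded exact order

### 4.1 Isolated minimizers

We say that $p$ has *quadratic growth* if it has finitely many minimizers $f_1,\dots,f_M$ on $B$ and, for some $\kappa>0$,
$$p(f)-p^*\ge\kappa\min_j\|f-f_j\|^2\qquad\text{on }B.\tag{3}$$
Strict complementarity is not assumed.

**Theorem 1.** *Let $p\in\mathcal P$ have quadratic growth. There exist $r_0,\rho_0$, a number $\gamma>0$ and a neighborhood $\mathcal U$ of $p$ with the following property. For all $\tilde p\in\mathcal U$ and $\rho\ge\rho_0$, there are $y_1,\dots,y_M\in B\cap H_\rho$ such that*
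$$\tilde p-\tilde p^*_\rho-\gamma\prod_{j=1}^M\|f-y_j\|^2\in Q_{r_0,\rho}.\tag{4}$$
*In particular, $r_{\tilde p}(\rho)\le r_0$ for $\rho\geq\rho_0$, and $\lim_{\rho\to\infty}\tilde p^{\rm out}_{r_0,\rho}=\tilde p^*$.*

The corrected Lagrangian of Step 1 and the Hermite interpolation of Step 2 also appear, in finite dimension, in [6]. Treating the energy of the high modes as a single variable, as in Step 3, is an idea of Goulart and Chernyshenko [10].

*Proof.* We shrink $\mathcal U$ and increase $\rho_0$ finitely many times. All constants are independent of $\tilde p$ and $\rho$. Write $F\succeq F'$ if $F-F'\in Q_{r,\rho}$ for such a constant $r$. By (1), these inequalities can be multiplied by any polynomial $\succeq0$. Let $E:=\tilde p-\tilde p_\rho^*$ on $H_\rho$.

*Step 1: local certificates.* There are multipliers $\lambda_j\ge0$ with $\nabla p(f_j)=-2\lambda_jf_j$ and $\lambda_jg(f_j)=0$. The Hessian of $p-\lambda_jg(1-Ag)^2$ at $f_j$ is
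$$\nabla^2p(f_j)+2\lambda_jI+16A\lambda_j\,f_j\otimes f_j.\tag{5}$$
If $\lambda_j=0$, then (3) gives $\langle u,\nabla^2p(f_j)u\rangle\ge2\kappa\|u\|^2$ on an open half-space, hence everywhere. If $\lambda_j>0$, then (3) along great circles gives $\nabla^2p(f_j)+2\lambda_jI\ge2\kappa I$ on $f_j^\perp$. We can therefore fix $A$ so that (5) is at least $\kappa I$ for all $j$.

Fix a small closed ball around each $f_j$, and let $y_j$ minimize $\tilde p$ on its intersection with $B\cap H_\rho$. By (3),
$$\kappa\|y_j-f_j\|^2\le p(\Pi_\rho f_j)-p^*+2\sup_B|\tilde p-p|.$$
So $y_j\to f_j$ as $\tilde p\to p$ and $\rho\to\infty$. In particular, $y_j$ is eventually a local minimizer on $B\cap H_\rho$. Its multiplier $\tilde\lambda_j=-\frac12\langle\nabla\tilde p(y_j),y_j\rangle\ge0$ tends to $\lambda_j$.

On $H_\rho$, the polynomial $\tilde p-\tilde\lambda_jg(1-Ag)^2$ thus has value $\tilde p(y_j)\ge\tilde p^*_\rho$, zero gradient, and Hessian at least $\kappa I/2$ at $y_j$. It has a uniformly bounded Gram operator of order $\max(k,3)$. With $\alpha:=\kappa/8$ and $t_j:=\|f-y_j\|^2$, Proposition 2(b) gives
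$$E\succeq\alpha t_j-C_0t_j^2.\tag{6}$$

*Step 2: interpolation.* Put $t:=\prod_jt_j$ and $s_j:=\prod_{i\ne j}t_i$. By (2), $0\preceq t_j\preceq4$.

Choose a unit vector $e\in H_{\rho_0}$ for which the numbers $\langle e,f_j\rangle$ are distinct. Let $\xi:=\langle e,f\rangle$ and $\xi_j:=\langle e,y_j\rangle$. The nodes $\xi_j$ are uniformly separated, and $(\xi-\xi_j)^2\preceq t_j$. Their Lagrange polynomials $l_j(\xi)$ therefore satisfy $l_j^2\preceq Cs_j$. Since $1=(\sum_jl_j)^2\preceq M\sum_jl_j^2$, there is a constant $\delta>0$ with
$$\sum_js_j\succeq\delta,\qquad\sum_js_j^2\succeq\delta^2/M.\tag{7}$$

Let $b_j:=l_j'(\xi_j)$ and $\chi_j:=(1-b_j(\xi-\xi_j))^2l_j^2$. Hermite interpolation of the constant $1$ reads $\sum_j(1-2b_j(\xi-\xi_j))l_j^2=1$. Hence
$$\sum_j\chi_j=1+\psi,\qquad\psi:=\sum_jb_j^2(\xi-\xi_j)^2l_j^2,$$
where $0\preceq\chi_j\preceq Cs_j$ and $0\preceq\psi\preceq Ct$. Now $E\succeq-4C_0t_j$ by (6), and $E\preceq C$ by Proposition 2(a). It follows that
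$$E=\sum_j\chi_jE-\psi E\succeq-C_1t.\tag{8}$$

*Step 3: an approximate global certificate.* Let $\kappa':=4^{1-M}\kappa$ and $\varepsilon:=\alpha\delta\kappa'/(2MC_0)$. We claim that
$$E\succeq\kappa't-\varepsilon.\tag{9}$$
By (3), $p-p^*\ge\kappa'\prod_j\|f-f_j\|^2$ on $B$. So for large $\rho_1$, the polynomial
$$F:=p_{[\rho_1]}-p^*-\kappa'\prod_j\|f-\Pi_{\rho_1}f_j\|^2+\varepsilon/2$$
is strictly positive on $B$. It is a polynomial in $v=\Pi_{\rho_1}f$ and $s=\|f-v\|^2$, strictly positive on the finite-dimensional compact set $\{s\ge0,\ 1-\|v\|^2-s\ge0\}$.

By Schmüdgen's theorem [11], $F$ is a combination, with SOS coefficients, of products of these two constraints. After substitution the constraints become an SOS and $g$. Thus $F\in Q_{r_1,\rho}$ for all $\rho\ge\rho_1$, with $r_1$ independent of $\rho$.

Next, $E-\kappa't+\varepsilon-F$ equals
$$\frac\varepsilon2+(\tilde p-p_{[\rho_1]})+(p^*-\tilde p^*_\rho)+\kappa'\Big(\prod_j\|f-\Pi_{\rho_1}f_j\|^2-t\Big).$$
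The three brackets have Gram operators of order $\max(k,M)$ whose norms tend to zero as $\rho_1,\rho\to\infty$ and $\tilde p\to p$. For the last bracket, this is because $\|f-y\|^2$ has a Gram operator depending continuously on $y$. Fix $\rho_1$ large, and then adjust $\mathcal U$ and $\rho_0$. Proposition 2(a) yields (9).

*Step 4: gluing.* Multiply (6) by $s_j^2$, sum over $j$, and add (9) multiplied by $MC_0t/\kappa'$. The terms in $t^2$ cancel, and (7) gives
$$\sigma E\succeq\tfrac12\alpha\delta\,t,\qquad\sigma:=\sum_js_j^2+MC_0t/\kappa'.$$
We have $\delta^2/M\preceq\sigma\preceq C_2$. So $\theta:=1-\sigma/C_2$ satisfies $0\preceq\theta\preceq\theta_0$ for a constant $\theta_0<1$. By (8), for every fixed $J\geq1$,
$$E=\frac1{C_2}\sum_{i<J}\theta^i\sigma E+\theta^JE\ \succeq\ \Big(\frac{\alpha\delta}{2C_2}-C_1\theta_0^J\Big)t.$$
Taking $J$ large proves (4). ∎

### 4.2 Generic Sobolev POP

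The following is a standard fact of variational analysis.

**Proposition 3.** *Let $Y$ be a real Hilbert space, and let $F:\Omega\to\mathbb R$ and $\Phi:\Omega\to Y$ be bounded maps on a nonempty set. Put $v(h):=\inf_\Omega(F+\langle h,\Phi\rangle)$. For a dense set of $h\in Y$, there are $y\in Y$ and $\kappa>0$ such that*
$$F+\langle h,\Phi\rangle-v(h)\ge\kappa\|\Phi-y\|^2\quad\text{on }\Omega.$$

*Proof.* The function $v$ is Lipschitz. By the density theorem for proximal subgradients [12, Ch. 1, Thm. 3.1], for a dense set of $h$ there are $y$ and $C$ such that
$$v(h')\ge v(h)+\langle y,h'-h\rangle-C\|h'-h\|^2$$
for all $h'$ near $h$. At a given point of $\Omega$, insert $h'=h-\eta(\Phi-y)$ in $F+\langle h',\Phi\rangle\ge v(h')$, with $\eta>0$ small and fixed. This gives the claim with $\kappa=\eta-C\eta^2$. ∎

**Theorem 2.** *The property $\limsup_{\rho\to\infty}r_p(\rho)<\infty$ holds on an open dense subset of $\mathcal P$. Moreover, for every $p\in\mathcal P$, it holds for $p+\langle h,\cdot\rangle$ for all $h$ in an open dense subset of $H$.*

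*Proof.* Proposition 3 with $\Omega=B$ and $\Phi(f)=f$ gives quadratic growth for a dense set of $h$. Theorem 1 then gives the property on a neighborhood of each of these objectives. ∎

#### Example

By Proposition 1(b), Theorem 2 applies to the nonconvex energy
$$\int_{T^n}\big(\varepsilon|\nabla f|^2+(1-f^2)^2\big)\,dx+\langle h,f\rangle$$
on the unit ball of $H^1(T^n)$, for $\varepsilon>0$ and $n\le3$. For an open dense set of forcing terms $h$, its fine Galerkin truncations are solved globally by semidefinite programs of size polynomial in $\rho$.

## 5. Translation invariant Sobolev POPs

Let $\mathcal P^{\rm inv}\subset\mathcal P$ be the closed affine subspace of objectives invariant under translations of $T^n$. It is stable under $p\mapsto p_{[\rho]}$. For a finite multiset $\mathbf a$ of frequencies, the monomial $c^{\mathbf a}:=\prod_{b\in\mathbf a}c_b$ is invariant exactly when $\mathbf a$ has sum zero. Let $\mathcal C\subset\mathcal P^{\rm inv}$ be the closed set of objectives having a constant minimizer.

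Outside $\mathcal C$, we will add small cubic terms that carry the phase of a low mode to a high mode along two routes, with conflicting signs. A relaxation of low degree cannot compare the two routes, so it misses the conflict.

### 5.1 Two addition chains

An *addition chain* is a finite set of positive integers containing $1$, in which every other element is a sum of two elements, possibly equal. A *$D$-sum* of a set is a sum of at most $D$ of its elements, with arbitrary signs and with repetitions allowed.

**Proposition 4.** *Let $N$ be large, $D:=\lfloor N/100\rfloor$ and $L:=2^{N/2}$. There are addition chains $U,V$ with the same largest element $R\in[4^{N-1},4^N]$ such that:*

*(a) $U\cap V=\{1,2,R\}$ and $R/2\in V$;*

*(b) no integer $K$ with $L<|K|\le2L$ is a $D$-sum of both $U$ and $V$.*

*Proof.* Let $X$ be one of the $2^{N-3}$ odd integers between $3\cdot2^{N-2}$ and $2^N$. The set
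$$W:=\{\lfloor X/2^i\rfloor:0\le i<N\}\cup\{2\lfloor X/2^{i+1}\rfloor:0\le i<N-1\}$$
is an addition chain. Each of its elements is within $2$ of some $X/2^i$ with $0\le i<N$. Apart from $1$ and $2$, its elements have leading binary digits $11$, so they are not powers of two. Put
$$U:=\{1,2,4,\dots,2^N\}\cup2^NW,\qquad V:=W\cup\{X,2X,4X,\dots,2^NX\}.$$
These are addition chains ending at $R=2^NX$. Since $X$ is odd, $R$ is the only multiple of $2^N$ in $V$, and (a) follows.

We count the values of $X$ for which (b) fails. Let $\mathcal S$ be the set of $2D$-sums of $\{1,2,4,\dots,2^N\}$. It does not depend on $X$, and for large $N$,
$$\#\mathcal S\le\binom{2N+2+2D}{2D}\le(101e)^{N/50+o(N)}\le2^{N/5}.$$

Suppose that $K$ violates (b). Using $U$, write $K=K_1+2^NK_2$, where $K_1$ is a $D$-sum of powers of two below $2^N$ and $K_2$ is an integer. Then $|K_2|\le D$, so $K\in\mathcal S$.

Using $V$, write $K=K_3+XK_4$, where $K_3$ is a $D$-sum of $W$ and $K_4$ is an integer. Since $|K_3|\le DX$ and $|K|<X$, we have $|K_4|\le D$. Hence
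$$|K-2^{-N}XK'|\le2D\quad\text{for some }K'\in\mathcal S.$$
This forces $|K'|\ge L/2$, so each pair $(K,K')$ leaves at most $8D\,2^{N/2}+1$ values of $X$. In total, $O(N2^{9N/10})$ values of $X$ are excluded, which is fewer than $2^{N-3}$. ∎

### 5.2 Conflicting cubic terms

**Proposition 5.** *Every nonempty open subset of $\mathcal P^{\rm inv}\setminus\mathcal C$ contains, for arbitrarily large $\rho$, an objective $p$ such that $p^{\rm out}_{r,\rho}<p^*$ for some $r\ge\max(k,10^{-3}\log\rho)$.*

The moment matrix in Step 3 is built from rank one blocks indexed by equivalence classes of monomials. This method is due to Grigoriev [13] and Schoenebeck [14], who used it for parity constraints.

*Proof.* Call a frequency $a$ *active* if $c_a\ne0$ at every minimizer, that is, if $p^*<\min_{B\cap\{c_a=0\}}p$. This is an open condition on $p$. If $f\in B$ has $c_b=0$ and $e$ is a unit vector with frequencies $\pm b$, we use the curve
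$$f_s:=\sqrt{1-s^2}\,f+se\in B,\qquad|s|<1.\tag{10}$$

*Step 1: an active frequency near the cutoff.* The open set contains an objective with $p=p_{[\rho_0]}$ for some $\rho_0$. It has a nonconstant minimizer in $H_{\rho_0}$, say with $c_a\ne0$ and $0<|a|\le\rho_0$. Subtracting a small positive multiple of $|c_a|^2$ makes $a$ active.

Suppose that $2|a|\le\rho_0$ and that $2a$ is not active. Take a minimizer $f$ with $c_{2a}=0$. Use (10) with $b=2a$ and $\arg c_{2a}(e)=2\arg c_a(f)$. By minimality, $p(f_s)=p^*+O(s^2)$. For any $\varepsilon>0$, the objective $p-\varepsilon\operatorname{Re}(c_{-2a}c_a^2)$ therefore takes values below $p^*$, but not on $\{c_{2a}=0\}$. So $2a$ is active for it.

After finitely many doublings, we obtain an objective $p_0=(p_0)_{[\rho_0]}$ in the open set with an active frequency $a$ such that $\rho_0/2<|a|\le\rho_0$.

*Step 2: two objectives with different minima.* Take $U,V,R$ from Proposition 4, and let $S:=U\cup V$. For each $j\in S\setminus\{1\}$, choose a decomposition $j=j'+j''$, within $U$ if $j\in U$ and within $V$ otherwise. Define
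$$T_j:=c_{-ja}\,c_{j'a}\,c_{j''a},\qquad T_*:=c_{-Ra}\,c_{Ra/2}^2,$$
$$p_\pm:=p_0-\varepsilon\sum_{j\in S\setminus\{1\}}\operatorname{Re}T_j\ \pm\ \varepsilon\operatorname{Re}T_*.$$
Take $\varepsilon>0$ so small that $p_+$ lies in the open set and $a$ is active for $p_+$. We claim that
$$p_-^*<p_+^*.\tag{11}$$

Let $f$ minimize $p_+$, and let $\theta:=\arg c_a(f)$. Define $\tilde f$ by replacing $c_{ja}$ with $|c_{ja}|e^{\mathrm ij\theta}$ for all $j\in\pm S$. Since $|ja|>\rho_0$ for $|j|\ge2$, this preserves both the norm and $p_0$. It replaces every $T_j$ and $T_*$ by its modulus. Thus
$$p_+^*=p_+(f)\ge p_-(\tilde f)\ge p_-^*.$$
If (11) fails, then $\tilde f$ minimizes $p_-$, every $T_j(f)$ is real and nonnegative, and $T_*(f)$ is real and nonpositive.

Suppose that $c_{ja}(f)=0$ for some $j\in S$, and take the least such $j$. Apply (10) to $\tilde f$, with $b=ja$, $\arg c_{ja}(e)=j\theta$ and $s>0$. Then $p_0$ and the cubic terms not involving $c_{\pm ja}$ change by $O(s^2)$. The other cubic monomials start at zero and remain nonnegative, and $T_j$ grows linearly in $s$. This contradicts the minimality of $\tilde f$.

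So $c_{ja}(f)\ne0$ for all $j\in S$. From $T_j(f)>0$ we get $\arg c_{ja}(f)=j\theta$ by induction on $j$. Hence $T_*(f)>0$, a contradiction. This proves (11).

*Step 3: the relaxation misses the sign.* Put $r:=\lfloor N/500\rfloor$ and $\rho:=R|a|\le4^N\rho_0$. For large $N$ we have $r\ge\max(k,10^{-3}\log\rho)$. Let
$$\Lambda:=\{b:|b|\le\rho_0\}\cup\{\pm ja:j\in S\}.$$
Since $\tau\ge0$, the objective $p_-$ has a minimizer $f^-$ with all its frequencies in $\Lambda$.

Set $\phi(\pm ja):=\pm j$ for $j\in V\setminus U$, and $\phi:=0$ elsewhere on $\Lambda$. Extend $\phi$ additively to multisets. Call a multiset $\mathbf a$ of at most $2r$ elements of $\Lambda$ *balanced* if it has sum zero and
$$|\phi(\mathbf a)-\omega R|\le L\tag{12}$$
for some integer $\omega=\omega(\mathbf a)$. This integer is unique.

Replacing $L$ by $2L$ in (12) does not change the definition. To see this, suppose that $\mathbf a$ has sum zero and satisfies the weaker inequality.

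- By definition, $\phi(\mathbf a)$ is a $2r$-sum of $V$.
- If $i$ elements of $\mathbf a$ satisfy $|b|\le\rho_0$, their sum is an integer multiple $ja$, with $|j|\le i\rho_0/|a|\le2i$. Since $1\in U$ and $\mathbf a$ has sum zero, $\phi(\mathbf a)$ is also a $4r$-sum of $U$.
- The elements of $V\setminus U$ are at most $R/2$, so $|\omega|\le r$.

Since $R\in U\cap V$ and $5r\le D$, the integer $\phi(\mathbf a)-\omega R$ is a $D$-sum of both chains. Proposition 4(b) then gives (12).

Define a linear functional on the polynomials of degree at most $2r$ on $H_\rho$ by
$$\ell(c^{\mathbf a}):=\begin{cases}(-1)^{\omega(\mathbf a)}\,c^{\mathbf a}(f^-)&\text{if $\mathbf a$ is balanced,}\\0&\text{otherwise.}\end{cases}$$
It commutes with complex conjugation, and $\ell(1)=1$.

For multisets of at most $r$ elements of $\Lambda$, write $\mathbf a\sim\mathbf b$ if the multiset union $\mathbf a\cup(-\mathbf b)$ is balanced. In that case write $\omega(\mathbf a,\mathbf b)$ for its integer. Because $L$ may be replaced by $2L$, the relation $\sim$ is an equivalence relation, and $\omega(\mathbf a,\mathbf b)+\omega(\mathbf b,\mathbf b')=\omega(\mathbf a,\mathbf b')$ within each class.

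Choose a representative $\mathbf a_0$ of each class, and put $\zeta_{\mathbf a}:=(-1)^{\omega(\mathbf a,\mathbf a_0)}c^{\mathbf a}(f^-)$. Then $\ell(c^{\mathbf a}\overline{c^{\mathbf b}})$ equals $\zeta_{\mathbf a}\overline{\zeta_{\mathbf b}}$ if $\mathbf a\sim\mathbf b$, and zero otherwise. Monomials involving a frequency outside $\Lambda$ give zero rows. So the moment matrix is positive semidefinite.

Multiplication by $c_bc_{-b}$ changes neither the sum of a multiset nor $\phi$. Therefore $\ell(gF)=g(f^-)\ell(F)$ whenever $\deg F\le2r-2$, and $\ell\ge0$ on $Q_{r,\rho}$.

Finally, the monomials of $p_0$ with frequencies in $\Lambda$ have sum zero and $\phi=0$. The monomials $T_j$ have $|\phi|\le4$, by Proposition 4(a). All these are balanced with $\omega=0$. The monomial $T_*$ has $\phi=R$, so $\omega=1$. By (11),
$$(p_+)^{\rm out}_{r,\rho}\le\ell(p_+)=p_-(f^-)=p_-^*<p_+^*.\qquad∎$$

### 5.3 Fixed harmonic degree

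At a fixed harmonic degree, symmetry does not prevent generic finite convergence. We deduce this from the following case of [4, Thm. 7.11].

> Let $F$ be a real polynomial, nonnegative on the set defined by an Archimedean quadratic module. Suppose that its zeros in this set have a nonsingular Zariski closure. Suppose also that, at each of these zeros, $\nabla F=0$ and the Hessian is positive on every vector not tangent to that closure. Then $F$ belongs to the module.

**Proposition 6.** *For each $\rho$, we have $r_p(\rho)<\infty$ on an open dense subset of $\mathcal P^{\rm inv}$.*

*Proof.* Restriction maps $\mathcal P^{\rm inv}$ continuously and openly onto the space of invariant polynomials of degree at most $d$ on $H_\rho$. We may therefore work in this finite-dimensional space. Let $\Phi$ list a basis of it, and consider two conditions on $B\cap H_\rho$:

1. $p-p^*_\rho\ge\kappa\|\Phi-y\|^2$ for some $y$ and some $\kappa>0$.
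2. For each $q\in\{g\}\cup\{|c_b|^2:0<|b|\le\rho\}$, either $q>0$ at all minimizers, or $p-p_\rho^*\ge\kappa q$ for some $\kappa>0$.

The first condition is dense by Proposition 3. The second is dense for each $q$: if $q$ vanishes at a minimizer, add a small positive multiple of $q$ to $p$. All these conditions are semialgebraic, so they hold simultaneously on an open dense set. Let $p$ lie in this set.

The set of minimizers is $Z=\{\Phi=y\}$. On $Z$, the quantities $c_0$, $|c_b|$, $g$ and the multiplier $\lambda=-\frac12\langle\nabla p(f),f\rangle$ are constant. The phases of the nonzero $c_b$, $b\neq0$, range over a coset of the common kernel of finitely many characters, namely those given by the invariant monomials. The Zariski closure of $Z$ is the corresponding coset in a complex torus, so it is nonsingular.

Add a real variable $s$, put $h:=g-s^2$, and lift $Z$ to a subset $\tilde Z$ of the sphere $\{h=0\}$. It consists of one or two copies of $Z$. On the sphere, $p$ grows quadratically away from $\tilde Z$. Indeed, condition 1 controls $c_0$, the nonzero moduli and the characters. Condition 2 controls the vanishing coefficients, and also $s$ if $g=0$ on $Z$. If $g>0$ on $Z$, then $s$ is locally a smooth function of $f$.

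For large $A$, the polynomial $p-p^*_\rho-\lambda h+Ah^2$ therefore satisfies the quoted theorem for the module generated by $\pm h$. Hence $p-p_\rho^*=\sum_i(u_i(f)+sv_i(f))^2$ modulo $h$, for some polynomials $u_i,v_i$. Taking even parts in $s$ gives $p-p^*_\rho=\sum_iu_i^2+g\sum_iv_i^2$. ∎

### 5.4 Generic invariant Sobolev POP

**Theorem 3.** *There is a dense $G_\delta$ subset of $\mathcal P^{\rm inv}$ on which $r_p(\rho)$ is finite for every $\rho$, and on which the following alternative holds.*

*(a) If $p$ has a constant minimizer, then $\sup_\rho r_p(\rho)<\infty$.*

*(b) Otherwise,*
$$\lim_{\rho\to\infty}p^{\rm out}_{r,\rho}<p^*\qquad\text{for every }r\ge k.$$
*In this case $r_p(\rho)\to\infty$, and $r_p(\rho)>10^{-3}\log\rho$ for infinitely many $\rho$.*

*Proof.* We first show that quadratic growth is dense in the interior of $\mathcal C$. It suffices to approximate an interior point of the form $p=p_{[\rho]}$. Let $f_1$ be a constant minimizer of $p$, and fix $b$ with $|b|>\rho$.

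For small $\varepsilon>0$, the objective $p-2\varepsilon w_b|c_b|^2$ lies in $\mathcal C$. It agrees with $p$ on constants, so its minimum is $p^*$. Since $p$ depends on $f-\Pi_\rho f$ only through its norm, it follows that
$$p-p^*\ge\varepsilon\|f-\Pi_\rho f\|^2\quad\text{on }B.$$
Thus the invariant objective $p+\eta\|\Pi_\rho f-f_1\|^2$ has quadratic growth for every $\eta>0$. By Theorem 1, $\limsup_\rho r_p(\rho)<\infty$ on an open dense subset $\mathcal C_0$ of the interior of $\mathcal C$.

Let $\mathcal O_i$ be the set of $p\in\mathcal P^{\rm inv}\setminus\mathcal C$ such that $p^{\rm out}_{r,\rho}<p^*$ for some $\rho\ge i$ and some $r\ge\max(k,10^{-3}\log\rho)$. By Proposition 2(a), both values are Lipschitz in $p$, so $\mathcal O_i$ is open. By Proposition 5, it is dense in $\mathcal P^{\rm inv}\setminus\mathcal C$. Hence each $\mathcal C_0\cup\mathcal O_i$ is open and dense in $\mathcal P^{\rm inv}$.

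Intersect all these sets with those of Proposition 6. By Baire's theorem the result is a dense $G_\delta$ set. Its elements in $\mathcal C$ satisfy (a). Its other elements lie in every $\mathcal O_i$, and (b) follows from $p^*\le p_\rho^*$ and the monotonicity of $p^{\rm out}_{r,\rho}$ in $r$ and $\rho$. ∎

#### Example

Fix $a\ne0$, put $z:=\sqrt{2w_a}\,c_a$, and let $p_0:=\tau\|f\|^2-(\tau+1)|z|^2$. No objective near $p_0$ has a constant minimizer. So $r_p(\rho)\to\infty$ for a generic invariant $p$ near $p_0$.

Now add the penalty $(\operatorname{Im}z)^2$. For invariant $p$ this changes none of the values $p^*_\rho$, because every function has a translate with $z$ real. Let $e$ be the unit vector with $\langle e,f\rangle=\operatorname{Re}z$. On $B$,
$$p_0+(\operatorname{Im}z)^2+1\ \ge\ 1-(\operatorname{Re}z)^2\ \ge\ \tfrac12\min_\pm\|f\pm e\|^2,$$
with equality at $\pm e$. By Theorem 1, the exact order of $p+(\operatorname{Im}z)^2$ stays bounded as $\rho\to\infty$, for *every* $p$ near $p_0$. Fixing one phase thus turns an unbounded exact order into a bounded one, without changing the optimal values.

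## 6. Solution recovery

Suppose that $p$ has quadratic growth and a unique minimizer $f_1$. By Proposition 3, this holds after an arbitrarily small linear perturbation. Let $r\ge r_0$ and $\rho\ge\rho_0$ be as in Theorem 1.

Certificate (4) shows that $y_1$ is the unique minimizer on $B\cap H_\rho$, and that every optimal functional satisfies $\ell(\|f-y_1\|^2)=0$. By the Cauchy–Schwarz inequality, $\ell(c_a)=c_a(y_1)$ for all $|a|\le\rho$. Step 1 of the proof gives $y_1\to f_1$ in $H$. The first order moments at the fixed algebraic degree $r_0$ therefore recover the global minimizer, with convergence in the Sobolev norm.

## 7. Conclusion

For a generic Sobolev POP, only the harmonic degree has to tend to infinity. Within the translation invariant class, this remains true generically exactly when a minimizer keeps the full symmetry.

Two questions remain open. We do not know whether $\log\rho$ is the true order of growth in Theorem 3(b). We also do not know whether the exact order can tend to infinity for a local energy with constant coefficients whose minimizers form a single nondegenerate orbit.
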